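# A Decentralized Quasi-Newton Method with the Global Rate of Accelerated Cubic Newton

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies consensus optimization when nodes can evaluate only gradients and can send only vectors to their neighbors. We construct a quasi-Newton method whose curvature matrix is a sum of rank one terms formed from gradient variations at individual nodes. Up to a logarithm, it has the global iteration bound of the accelerated cubic Newton method with exact Hessians. Each iteration averages one gradient, and over the entire run the network shares only $\tilde O(p)$ curvature vectors, where $p$ is the dimension. On a time-varying directed network with mixing parameter $\chi$, the method takes $\tilde O(p+\chi(1+MR/\mu)^{1/3})$ rounds. Here $M$ is the Lipschitz constant of the Hessians, $\mu$ is the strong convexity constant, and $R$ bounds the initial distance to the solution. The condition number $\kappa$ enters only through logarithms. For quadratic problems the bound is $\tilde O(p+\chi)$, compared with $\tilde O(\chi\sqrt\kappa)$ for optimal first order methods and $\tilde O(\chi p)$ for methods that average a Hessian by gossip.

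## I. Introduction

Each of the $n$ nodes of a network holds a convex function $f_i:\mathbb R^p\to\mathbb R$. By talking to their neighbors, all nodes must approximate

$$x^*:=\arg\min_{x\in\mathbb R^p}f(x),\qquad f(x):=\frac1n\sum_{i=1}^nf_i(x).\tag{1}$$

We count rounds of communication in which a message holds $O(p)$ numbers. This allows a gradient to be sent in one round, but not a Hessian.

First order methods for (1) are well understood [1], [2]. On time-varying networks, where gossip averages a vector in $\tilde O(\chi)$ rounds, their optimal dimension-free complexity is $\Theta(\chi\sqrt\kappa\log(1/\epsilon))$ [2]. Second order methods avoid the condition number. With restarts, accelerated cubic Newton [3] takes $\tilde O(\nu^{1/3})$ iterations, where $\nu:=\max\{1,MR/\mu\}$, and the best possible exponent for a second order oracle is $2/7$ [4], [5]. For general objectives, however, decentralized cubic Newton exchanges Hessians [6]. Averaging even one Hessian by gossip costs $\tilde O(\chi p)$ rounds, as much as a whole run of a cutting plane method [7].

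Eisen, Mokhtari, and Ribeiro [8] proposed to build the curvature matrix from gradient variations instead, as a sum of pieces computed at the nodes. Their D-BFGS method has many successors [9]–[12]. To our knowledge, none has a global guarantee that improves on optimal first order methods. Other works use low rank or compressed curvature messages to obtain fast local rates [13]–[16], or a global $O(t^{-2})$ rate [17]. In centralized optimization, global gains are known from learning the Hessian online [18] and from reusing it [19]. Closest to our communication pattern is [20], which uses leverage score sampling to solve least squares with a coordinator while sending $\tilde O(n+p)$ vectors.

We show that locally gathered gradient variations deliver the rate of accelerated cubic Newton, and that their communication cost is additive and paid once. The resulting number of rounds is

$$\tilde O\big(p+\chi\,\nu^{1/3}\big).\tag{2}$$

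The dimension multiplies neither the iteration count nor the mixing time, and $n$, $\kappa$, and $1/\epsilon$ appear only in logarithms.

We first describe the network model and an accelerated recursion whose metric accumulates curvature (Section II). We then show how nodes generate this curvature, sample a small part of it, and disseminate the sample (Section III). The analysis rests on a global lower bound for a convex function in terms of the square of its Hessian at one point. This bound makes curvature measured anywhere safe to keep (Section IV). We compare (2) with the alternatives (Section V) and state what remains open (Section VI).

## II. Problem Formulation

Communication takes place in synchronous rounds. In round $m$ the nodes are linked by a directed graph $\mathcal G(m)$ with a nonnegative doubly stochastic weight matrix $W(m)$. For $i\ne j$, the weight $W_{ij}(m)$ is positive only if $j$ can send to $i$. The sequence of graphs is fixed in advance and unknown to the nodes, which learn only the weights of the messages they receive.

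In each round a node sends one message of $O(p)$ words to its out-neighbors. A word has logarithmically many bits. Nodes have private randomness and exact local arithmetic, and they need no identifiers. Node $i$ accesses $f_i$ only through its gradient.

We write $\|z\|_B^2=z^TBz$, use a bar for averages over nodes, and set

$$D_\phi(z,y):=\phi(z)-\phi(y)-\nabla\phi(y)^T(z-y).$$

The constants $L,\mu,M,R,\chi$ are defined in Assumptions 1 and 2 below. They and $n$ are known to the nodes.

### A. Acceleration with accumulated curvature

Fix $\theta\in(0,1/2]$ and start from $x_0=v_0=0$ and $B_0=LI$. Given a gradient estimate $g_t\approx\nabla f(y_t)$ and a curvature increment $\Delta_t\succ0$, let

$$y_t=(1-\theta)x_{t-1}+\theta v_{t-1},\tag{3}$$

$$v_t=\arg\min_{\|z\|\le R}\ \theta g_t^Tz+\tfrac12\|z-y_t\|^2_{\Delta_t}+\tfrac{1-\theta}2\|z-v_{t-1}\|^2_{B_{t-1}},\tag{4}$$

$$x_t=(1-\theta)x_{t-1}+\theta v_t,\qquad B_t=(1-\theta)B_{t-1}+\Delta_t.\tag{5}$$

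All iterates lie in the ball of radius $R$. This is a variable metric form of a standard accelerated gradient scheme [21].

The error contracts by $1-\theta$ per iteration if two conditions hold. The matrix $B_{t-1}$ must dominate $\theta^2\nabla^2f$ along the step, and $\frac12\|x^*-y_t\|^2_{\Delta_t}$ must be at most $\theta D_f(x^*,y_t)$ on average. The choice $\Delta_t=\theta\mu I$ allows $\theta\asymp\sqrt{\mu/L}$. We will meet both conditions with $\theta\asymp\nu^{-1/3}$ by adding only $\tilde O(p)$ rank one terms over the whole run.

## III. Decentralized Sampled Secant Method

In the decentralized sampled secant (DSS) method, all nodes keep identical copies of $x_t$, $v_t$, and $B_t$. Node $i$ also keeps a private curvature matrix $C_{i,t}$, with $C_{i,0}=LI$. The method uses a regularization constant $\gamma>0$ and an integer oversampling factor $\eta$.

A *secant sample* of node $i$ at iteration $t$ is the scaled gradient variation

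$$r=\left[\frac{\nabla f_i(y_t+hs)-\nabla f_i(y_t)}h\right],\qquad s\sim\mathcal N\big(0,\ 6400\,\theta^4C_{i,t-1}^{-1}\big),\qquad h=\frac{\sqrt\gamma}{2M\|s\|^2}.\tag{6}$$

The brackets round each coordinate to the nearest multiple of $\sqrt\gamma/(2\sqrt p)$.

The node first draws $\eta$ independent pilot samples $\hat r_1,\dots,\hat r_\eta$ to measure how much curvature it is missing, and sets

$$k_{i,t}=\eta+\Big\lceil6\sum_{l=1}^\eta\|\hat r_l\|^2_{C_{i,t-1}^{-1}}\Big\rceil.\tag{7}$$

It then draws $k_{i,t}$ fresh independent samples $r_{i,t,l}$ and updates

$$C_{i,t}=(1-\theta)C_{i,t-1}+\frac1{k_{i,t}}\sum_{l=1}^{k_{i,t}}r_{i,t,l}r_{i,t,l}^T+\gamma I.\tag{8}$$

Each fresh sample is selected for transmission, independently, with probability

$$\pi_{i,t,l}=\min\Big\{1,\ \frac{\eta}{nk_{i,t}}\|r_{i,t,l}\|^2_{B_{t-1}^{-1}}\Big\}.\tag{9}$$

The selected pairs $(r_{i,t,l},k_{i,t})$ are delivered to all nodes. Every node recomputes (9) and forms

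$$\Delta_t=\sum_{(i,l)\text{ selected}}\frac{r_{i,t,l}r_{i,t,l}^T}{n\,k_{i,t}\,\pi_{i,t,l}}+\gamma I.\tag{10}$$

We denote by $K_t$ the number of samples selected at iteration $t$ in the whole network.

> **Algorithm 1: DSS method at node $i$**
>
> Set $x_0=v_0=0$ and $B_0=C_{i,0}=LI$. For $t=1,\dots,N$:
>
> 1. Compute $y_t$ by (3) and evaluate $\nabla f_i(y_t)$.
> 2. Obtain a common estimate $g_t$ of $\nabla f(y_t)$ by gossip.
> 3. Draw secant samples and update $C_{i,t}$ by (6)–(8).
> 4. Select samples by (9) and disseminate them.
> 5. Compute $\Delta_t$ by (10), and then $v_t,x_t,B_t$ by (4)–(5).
>
> Return $x_N$.

**Remark 1.** From D-BFGS [8] we take the idea of adding up regularized curvature pieces that nodes form from gradient variations. Unlike D-BFGS, the method works in the primal domain and does not enforce a secant equation. If $H$ is the local Hessian, the mean of $rr^T$ is close to a multiple of $HC^{-1}H$. This matrix is quadratic in $H$, which makes it small enough to keep. Yet the inequality $C+\alpha^2HC^{-1}H\succeq2\alpha H$ shows that one update suffices to dominate a multiple of $H$.

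**Remark 2.** Accumulating outer products and charging them to a log determinant comes from the online Newton step [22]. Preconditioners are fitted to random gradient variations in [23]. The rule (9) is online leverage score sampling [24]. Our stream of vectors depends on earlier sampling decisions, so we prove the one-sided guarantee that we need (Lemma 2).

### A. Implementation on time-varying networks

Let $F=\lceil2\chi\log_2n\rceil$. Appendix B shows that flooding reaches every node within $F$ rounds.

In Step 2, nodes run the gossip recursion $z_i\leftarrow\sum_jW_{ij}z_j$ on their gradients, with rounded messages. For $F$ further rounds, each node forwards the lexicographically smallest rounded estimate it has seen. All nodes then hold the same vector $g_t$.

In Step 4, each selected sample draws a random one-word label, and samples are delivered in batches. For $F$ rounds, nodes forward the $p$ smallest undelivered labels they have seen. This gives all nodes the same list of $k\le p$ labels. The owner of the $j$th label encodes its sample as a vector $u_j$ of $p+1$ elements of a finite field $\mathbb F_q$. It forms the packet $(e_j,u_j)$, where the header $e_j$ is the $j$th unit vector of $\mathbb F_q^k$.

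For the next $2(F+k+1)$ rounds, each node sends a uniformly random linear combination of the packets it holds. It then decodes by Gaussian elimination. Step 4 ends after the first batch with $k<p$. This is random linear network coding, whose additive cost on dynamic networks was established in [25], [26].

## IV. Convergence Analysis

We work under the following assumptions.

**Assumption 1.** Each $f_i$ is twice differentiable, with $0\preceq\nabla^2f_i(x)\preceq LI$ and $\|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le M\|x-y\|$ for all $x,y$. The average $f$ is $\mu$-strongly convex, $\|x^*\|\le R$, and $\|\nabla f_i(0)\|\le LR$.

**Assumption 2.** For some $\chi\ge1$ and all $m$, we have $\|W(m)-\frac1n\mathbf 1\mathbf 1^T\|\le1-1/\chi$.

The last condition of Assumption 1 can always be met by enlarging $L$, which affects only logarithms. The local functions need not be similar or strongly convex. By enlarging $M$ if necessary, we assume $MR=\nu\mu$.

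For a target accuracy $0<\epsilon\le LR^2$, choose

$$\theta=2^{-14}\nu^{-1/3},\quad\gamma=\frac{\theta\mu}4,\quad N=\Big\lceil\frac1\theta\log\frac{200LR^2}\epsilon\Big\rceil,\quad\eta=\lceil24\log(400npN)\rceil.\tag{11}$$

The numerical constants are not optimized. All logarithmic factors are collected in

$$\Lambda:=\log\frac{2np\chi\nu L}\mu+\log\frac{LR^2}\epsilon .$$

In particular, $\eta=O(\Lambda)$, $\theta N=O(\Lambda)$, and $\theta^3MR=2^{-42}\mu$. By induction, $B_t\succeq\frac\mu4I$ and $C_{i,t}\succeq\frac\mu4I$.

Write $H_{i,t}=\nabla^2f_i(y_t)$. The Taylor error and the rounding error in (6) are each at most $\sqrt\gamma/4$. Hence a secant sample has the form $r=r^\circ+e$, where $r^\circ=H_{i,t}s$ and $\|e\|^2\le\gamma/4$. It follows that

$$\tfrac12r^\circ r^{\circ T}-\tfrac\gamma4I\ \preceq\ rr^T\ \preceq\ 2r^\circ r^{\circ T}+\tfrac\gamma2I.\tag{12}$$

Given the history $\mathcal F_{t-1}$ of the first $t-1$ iterations, $r^\circ$ is a centered Gaussian vector with covariance

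$$\Sigma_{i,t}=6400\,\theta^4H_{i,t}C_{i,t-1}^{-1}H_{i,t}.$$

We also define $\tau_{i,t}=\operatorname{tr}(C_{i,t-1}^{-1}\Sigma_{i,t})$ and $S_{i,t}=(1-\theta)S_{i,t-1}+\Sigma_{i,t}$, with $S_{i,0}=0$.

The first lemma identifies a part of the Hessian at one point that gives a valid lower bound on the whole ball.

**Lemma 1.** *Let $\phi$ be convex with $M$-Lipschitz Hessian, let $H=\nabla^2\phi(y)$, and let $\|w\|\le2R$. Then*

$$D_\phi(y+w,y)\ \ge\ \tfrac14\,w^TH(H+MRI)^{-1}Hw.$$

*Proof.* Put $u=\frac12(H+MRI)^{-1}Hw$, so that $\|w-u\|\le\|w\|\le2R$. By convexity,

$$\phi(y+w)\ge\phi(y+u)+\nabla\phi(y+u)^T(w-u),\qquad\phi(y+u)\ge\phi(y)+\nabla\phi(y)^Tu.$$

Therefore

$$\begin{aligned}D_\phi(y+w,y)&\ge\big(\nabla\phi(y+u)-\nabla\phi(y)\big)^T(w-u)\\&\ge u^TH(w-u)-\tfrac M2\|u\|^2\cdot2R\\&=u^THw-u^T(H+MRI)u.\end{aligned}$$

Substituting $u$ gives the claim. ∎

The next lemma controls both the secant samples and the selection step.

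**Lemma 2.** *Let $(\mathcal H_t)$ be a filtration and $P_0\succ0$. Let $P_t$ and $X_t$ be $\mathcal H_{t+1}$-measurable $p\times p$ matrices with $P_t\succeq(1-\theta)P_{t-1}+X_t$. Suppose that, given $\mathcal H_t$, the matrix $X_t$ is a finite sum of independent positive semidefinite matrices, and that each summand $X$ is either deterministic or satisfies*

$$\mathbb E[XP_{t-1}^{-1}X\mid\mathcal H_t]\preceq\eta^{-1}\,\mathbb E[X\mid\mathcal H_t].\tag{13}$$

*Let $S_0=0$ and $S_t=(1-\theta)S_{t-1}+\mathbb E[X_t\mid\mathcal H_t]$. Then, with probability at least $1-pN^2e^{-\eta/2}$, we have $S_t\preceq4P_t$ for all $t\le N$.*

*Proof.* See Appendix A. ∎

Let $\mathcal E_t\in\mathcal F_t$ be the event that, for all nodes $i$ and all $1\le j\le t$, the pilot samples $\hat r_l$ of node $i$ at iteration $j$ satisfy

$$\tfrac12\eta\,\tau_{i,j}\le\sum_{l=1}^\eta\|\hat r_l^\circ\|^2_{C_{i,j-1}^{-1}}\le4\eta\,\tau_{i,j},\tag{14}$$

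and the curvature matrices satisfy

$$S_{i,j}\preceq8C_{i,j},\qquad\bar C_j\preceq5B_j.\tag{15}$$

These events decrease with $t$, and $\mathcal E_0$ is the sure event. Note that (15) also holds for $j=0$.

**Lemma 3.** *The event $\mathcal E_N$ has probability at least $0.99$.*

*Proof.* Fix $i$ and $t$, drop these indices, and write $C=C_{i,t-1}$. If $\tau=0$, then (14) is trivial. Otherwise $Q=\|\hat r^\circ\|^2_{C^{-1}}/\tau$ is, given $\mathcal F_{t-1}$, a convex combination of squared standard Gaussians. Thus $\mathbb EQ=1$, $\mathbb EQ^2\le3$, and $\mathbb Ee^{Q/4}\le e^{1/2}$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $\mathbb Ee^{-Q/6}\le e^{-1/8}$. By Chernoff's bound, (14) fails with probability at most $e^{-\eta/24}+e^{-\eta/2}$.

The error in a sample satisfies $\|e\|^2_{C^{-1}}\le\theta/4$. Hence

$$\tfrac12\|\hat r^\circ\|^2_{C^{-1}}-\tfrac\theta4\le\|\hat r\|^2_{C^{-1}}\le2\|\hat r^\circ\|^2_{C^{-1}}+\tfrac\theta2,$$

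and (7) and (14) imply

$$\tfrac32\eta\,\tau_{i,t}\le k_{i,t}\le3\eta+48\eta\,\tau_{i,t}.\tag{16}$$

For the first part of (15), apply Lemma 2 with $P_t=C_{i,t}$, and let $\mathcal H_t$ be the history through the pilot samples of iteration $t$. If these satisfy (14), take the summands $X=r^\circ r^{\circ T}/(2k)$ over the $k$ fresh samples. Otherwise take $X_t=0$. The required recursion for $P_t$ follows from (8) and (12). By the Gaussian fourth moment formula and (16),

$$\mathbb E[XC^{-1}X]=\frac{\tau\Sigma+2\Sigma C^{-1}\Sigma}{4k^2}\preceq\frac{3\tau}{2k}\,\mathbb EX\preceq\eta^{-1}\mathbb EX.$$

If (14) holds at all iterations, the conclusion of Lemma 2 reads $S_{i,t}/2\preceq4C_{i,t}$.

For the second part, apply Lemma 2 with $P_t=B_t$ and $X_t=\Delta_t-\gamma I$, and let $\mathcal H_t$ be the history through all secant samples of iteration $t$. Write $w=r/\sqrt{nk}$. A summand equals $ww^T/\pi$ with probability $\pi$ and is zero otherwise. If $0<\pi<1$, then (9) gives (13) with equality. All other summands are deterministic. Here $S_t=\bar C_t-b_tI$, where $b_0=L$ and $b_t=(1-\theta)b_{t-1}+\gamma$. Since $b_tI\preceq B_t$, the lemma gives $\bar C_t\preceq5B_t$.

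By (11), the total failure probability is at most

$$nN\big(e^{-\eta/24}+e^{-\eta/2}\big)+(n+1)pN^2e^{-\eta/2}\le0.01.\qquad∎$$

We now show that the curvature collected before iteration $t$ already covers the Hessian at $y_t$, and that the new increment is small enough for Lemma 1. Let $G_{i,t}=H_{i,t}(H_{i,t}+MRI)^{-1}H_{i,t}$.

**Lemma 4.** *On $\mathcal E_{t-1}$, for every node $i$,*

$$B_{t-1}\succeq2\theta^2(\bar H_t+\theta MRI),\tag{17}$$

$$\Sigma_{i,t}\preceq\tfrac\theta8G_{i,t},\tag{18}$$

$$\Sigma_{i,t}\preceq640\,\theta^2H_{i,t}\preceq64\,C_{i,t-1}.\tag{19}$$

*Proof.* We claim that

$$C_{i,t-1}\succeq10\theta^2H_{i,t}+\tfrac\mu{10}I.\tag{20}$$

For $t=1$ this follows from $C_{i,0}=LI$. For $t\ge2$, write $C=C_{i,t-2}$ and $H=H_{i,t-1}$. By (8), $C_{i,t-1}\succeq C/2$. By (15), $C_{i,t-1}\succeq\Sigma_{i,t-1}/8=800\theta^4HC^{-1}H$. Averaging these two bounds gives

$$C_{i,t-1}\succeq\tfrac14C+400\theta^4HC^{-1}H\succeq20\theta^2H,$$

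because the last difference equals $(\frac12C-20\theta^2H)C^{-1}(\frac12C-20\theta^2H)$.

Next, $y_t-y_{t-1}=\theta(v_{t-1}-x_{t-1})+\theta(v_{t-1}-v_{t-2})$ has norm at most $4\theta R$. Hence $C_{i,t-1}\succeq20\theta^2H_{i,t}-80\theta^3MRI$. Averaging this with $C_{i,t-1}\succeq\frac\mu4I$ and using $\theta^3MR=2^{-42}\mu$ proves (20).

Averaging (20) over nodes and using (15) gives (17). Since $51200\theta\le10$ and $51200\theta^3MR\le\mu/10$, inequality (20) implies $C_{i,t-1}\succeq51200\theta^3(H_{i,t}+MRI)$, which gives (18). Finally, $C_{i,t-1}\succeq10\theta^2H_{i,t}$ implies $H_{i,t}C_{i,t-1}^{-1}H_{i,t}\preceq H_{i,t}/(10\theta^2)$, which gives (19). ∎

**Theorem 1.** *Let Assumption 1 hold. Run Algorithm 1 with the parameters (11) and with estimates satisfying $\|g_t-\nabla f(y_t)\|\le\epsilon/(400R)$. It performs $N=O(\nu^{1/3}\Lambda)$ iterations, and with probability at least $0.97$ all of the following hold:*

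1. *The output satisfies $f(x_N)-f(x^*)\le\epsilon$.*
2. *The number of selected samples, over all nodes and iterations, is $\sum_tK_t=O(p\Lambda^2)$.*
3. *Every node evaluates $O((p+\nu^{1/3})\Lambda^2)$ gradients.*

*Proof. Accuracy.* Define

$$V_t=f(x_t)-f(x^*)+\tfrac12\|v_t-x^*\|^2_{B_t},$$

so that $V_0\le LR^2$. Work on $\mathcal E_{t-1}$, and put $d=v_t-v_{t-1}$ and $w=x^*-y_t$.

The objective in (4) has Hessian $B_t$, and $x^*$ is feasible. Its value at $x^*$ therefore exceeds its value at $v_t$ by at least $\frac12\|v_t-x^*\|^2_{B_t}$. Dropping the term $\frac12\|v_t-y_t\|^2_{\Delta_t}\ge0$, we obtain

$$\theta g_t^T(v_t-x^*)+\tfrac{1-\theta}2\|d\|^2_{B_{t-1}}+\tfrac12\|v_t-x^*\|^2_{B_t}\le\tfrac12\|w\|^2_{\Delta_t}+\tfrac{1-\theta}2\|v_{t-1}-x^*\|^2_{B_{t-1}}.\tag{21}$$

Since $x_t-y_t=\theta d$ and $\|d\|\le2R$, Taylor's theorem and (17) give

$$D_f(x_t,y_t)\le\tfrac{\theta^2}2d^T(\bar H_t+\theta MRI)d\le\tfrac{1-\theta}2\|d\|^2_{B_{t-1}}.$$

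Evaluate the tangent plane of $f$ at $y_t$ at the point $x_t=(1-\theta)x_{t-1}+\theta v_t$, and bound its value at $x_{t-1}$ by $f(x_{t-1})$. This yields

$$f(x_t)\le(1-\theta)f(x_{t-1})+\theta\big[f(x^*)-D_f(x^*,y_t)+\nabla f(y_t)^T(v_t-x^*)\big]+\tfrac{1-\theta}2\|d\|^2_{B_{t-1}}.$$

Adding (21) and using the accuracy of $g_t$, we get

$$V_t\le(1-\theta)V_{t-1}+\tfrac12\|w\|^2_{\Delta_t}-\theta D_f(x^*,y_t)+\frac{\theta\epsilon}{200}.\tag{22}$$

The selection step is unbiased, and given $\mathcal F_{t-1}$ the fresh samples are independent of $k_{i,t}$. Hence (12) and (18) give

$$\mathbb E[\Delta_t\mid\mathcal F_{t-1}]\preceq\tfrac32\gamma I+2\bar\Sigma_t\preceq\theta\big(\tfrac\mu2I+\tfrac14\bar G_t\big).$$

Strong convexity gives $D_f(x^*,y_t)\ge\frac\mu2\|w\|^2$. Lemma 1, applied to each $f_i$, gives $D_f(x^*,y_t)\ge\frac14w^T\bar G_tw$. As $w$ is $\mathcal F_{t-1}$-measurable, these bounds show that

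$$\mathbb E\big[\tfrac12\|w\|^2_{\Delta_t}\mid\mathcal F_{t-1}\big]\le\theta D_f(x^*,y_t).$$

Since $V_t\ge0$ and $\mathcal E_t\subseteq\mathcal E_{t-1}$, it follows from (22) that

$$\mathbb E[V_t\mathbf 1_{\mathcal E_t}]\le(1-\theta)\,\mathbb E[V_{t-1}\mathbf 1_{\mathcal E_{t-1}}]+\frac{\theta\epsilon}{200}.$$

Thus $\mathbb E[V_N\mathbf 1_{\mathcal E_N}]\le e^{-\theta N}LR^2+\epsilon/200\le\epsilon/100$. By Markov's inequality, the probability that $\mathcal E_N$ holds and claim 1 fails is at most $0.01$.

*A determinant bound.* Let $t^*$ be the largest $t\le N$ for which $\mathcal E_{t-1}$ holds, and let $A_{i,t}=\frac\mu4I+S_{i,t}$. We have $A_{i,t}-\Sigma_{i,t}\succeq(1-\theta)A_{i,t-1}$. The inequality $x\le-\log(1-x)$ then gives

$$\begin{aligned}\operatorname{tr}(A_{i,t}^{-1}\Sigma_{i,t})&\le\log\det A_{i,t}-\log\det(A_{i,t}-\Sigma_{i,t})\\&\le\log\det A_{i,t}-\log\det A_{i,t-1}+2\theta p.\end{aligned}$$

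The same inequality holds for $\bar A_t$ and $\bar\Sigma_t$.

For $t\le t^*$, (19) gives $A_{i,t}\preceq(\frac\mu4+640\theta L)I\preceq LI$. Moreover, (15) and (19) give $A_{i,t}\preceq(1+8+64)C_{i,t-1}$, and hence $\bar A_t\preceq365B_{t-1}$. Telescoping, we find

$$\sum_{t\le t^*}\tau_{i,t}\le73\,\Gamma,\qquad\sum_{t\le t^*}\operatorname{tr}(B_{t-1}^{-1}\bar\Sigma_t)\le365\,\Gamma,\tag{23}$$

where $\Gamma:=p\,(\log(4L/\mu)+2\theta N)=O(p\Lambda)$.

*Selected samples.* By (9) and $\|e\|^2_{B_{t-1}^{-1}}\le\theta/4$,

$$\mathbb E[K_t\mid\mathcal F_{t-1}]\le\eta\big(2\operatorname{tr}(B_{t-1}^{-1}\bar\Sigma_t)+\theta/2\big).$$

The event $\{t\le t^*\}=\mathcal E_{t-1}$ belongs to $\mathcal F_{t-1}$. So (23) gives

$$\mathbb E\sum_{t\le t^*}K_t\le\eta\,(730\,\Gamma+\theta N/2)=O(p\Lambda^2).$$

The sum exceeds 100 times this bound with probability at most $0.01$. On $\mathcal E_N$ we have $t^*=N$, which gives claim 2.

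*Gradient evaluations.* Node $i$ evaluates $\sum_t(1+\eta+k_{i,t})$ gradients. On $\mathcal E_N$ this is $O(\eta(N+\Gamma))$ by (16) and (23), which gives claim 3. Lemma 3 completes the proof. ∎

Theorem 1 leaves two tasks to the network. The $N$ gradients must be averaged, while the $\tilde O(p)$ selected samples need only be copied to all nodes. Copying can be pipelined even when the graph keeps changing, and this gives the main result.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Implement Algorithm 1 as in Section III-A, with words of $O(\Lambda)$ bits. With probability at least $0.9$, all nodes output the same point $x_N$, with $f(x_N)-f(x^*)\le\epsilon$, after*

$$O\big(p\,\Lambda^2+\chi\,\nu^{1/3}\Lambda^3\big)$$

*rounds and $O((p+\nu^{1/3})\Lambda^2)$ gradient evaluations per node.*

*Proof.* See Appendix B. ∎

**Corollary 1.** *Accuracy $\epsilon$ is reached with probability at least $0.9$ in the following numbers of rounds.*

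1. *If the $f_i$ are quadratic, $\tilde O(p+\chi)$ rounds suffice.*
2. *If $f$ is only convex, with a minimizer of norm at most $R$, then $\tilde O(p+\chi+\chi(MR^3/\epsilon)^{1/3})$ rounds suffice.*
3. *On a fixed undirected network with a given spanning tree of depth $D$, $\tilde O(p+D\nu^{1/3})$ rounds suffice.*

*Proof.* In the first case $\nu=1$.

In the second case, add $\frac\epsilon{2R^2}\|x\|^2$ to each $f_i$ and solve to accuracy $\epsilon/2$. The new minimizer has norm at most $R$, the optimal value rises by at most $\epsilon/2$, and $\nu=\max\{1,MR^3/\epsilon\}$.

In the third case, add the gradients along the tree, and pipeline the selected samples to the root and back. Iteration $t$ takes $O(D+K_t)$ rounds, and Theorem 1 applies. Word lengths are bounded as in Appendix B. ∎

## V. Comparison with Alternative Methods

The comparison is analytical, and we report no simulations. The table lists rounds with $O(p)$-word messages, without logarithms. The three middle rows multiply the centralized iteration count by the cost of averaging a gradient or a Hessian, by gossip or along a tree.

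| Method | Time-varying network | Fixed network, depth $D$ |
|---|---|---|
| Optimal first order [1], [2] | $\chi\sqrt\kappa$ | $D\sqrt\kappa$ |
| Cutting planes [7] | $\chi p$ | $Dp$ |
| Accelerated cubic Newton [3] | $\chi p\,\nu^{1/3}$ | $(p+D)\nu^{1/3}$ |
| Optimal second order [4], [5] | $\chi p\,\nu^{2/7}$ | $(p+D)\nu^{2/7}$ |
| DSS | $p+\chi\nu^{1/3}$ | $p+D\nu^{1/3}$ |

Ill-conditioned quadratics are the test problems of [8]. When $\chi\asymp p$ and $\kappa\asymp p^2$, the first four methods have bounds of order $p^2$ on a time-varying network, while DSS takes $\tilde O(p)$ rounds.

For a nonquadratic example, take logistic regression with unit norm features and ridge parameter $\mu\le1$. Then $L$ and $M$ are bounded by constants and $\kappa\asymp1/\mu$. For $R\ge1$, DSS takes $\tilde O(p+\chi(\kappa R)^{1/3})$ rounds. One can always take $R=O(\sqrt\kappa)$, so the network term is never of larger order than $\chi\sqrt\kappa$. It falls to $\chi\kappa^{1/3}$ when the solution has bounded norm.

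Two features of Theorem 2 cannot be improved beyond logarithms, even for quadratics. The first is the linear dependence on $\chi$. A star with Laplacian $\mathcal L$ and weights $I-\mathcal L/n$ has $\chi=n$. If nodes $2,\dots,n-1$ serve as the hub in turn, nothing known to node $1$ reaches node $n$ in the first $n-2$ rounds. This construction is from [2]. The second is the number of gradient evaluations. Even a single node needs $\Omega(p)$ of them when $\kappa$ and $1/\epsilon$ are suitable polynomials in $p$ [27].

## VI. Conclusions

Curvature assembled from local gradient variations gives a global advantage in consensus optimization. The DSS method attains the iteration bound of accelerated cubic Newton, up to a logarithm, while averaging one gradient per iteration. All of its curvature messages together are, up to logarithms, the size of a single Hessian, and their cost adds to the mixing time.

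We do not prove that (2) is optimal in every parameter. In particular, we do not know whether the exponent $1/3$ can be lowered to $2/7$ while the dimension remains an additive term. The method also needs bounds on the problem constants, and its numerical constants would have to be reduced for practical use.

## Appendix A: Proof of Lemma 2

We use the following consequence of Lieb's concavity theorem, obtained by iterating [28, Corollary 3.3]. For a fixed symmetric matrix $Y$ and independent random symmetric matrices $U_l$,

$$\mathbb E\operatorname{tr}\exp\Big(Y-\sum_lU_l\Big)\le\operatorname{tr}\exp\Big(Y+\sum_l\log\mathbb Ee^{-U_l}\Big).\tag{24}$$

Let $Z_0=0$ and $Z_t=(1-\theta)Z_{t-1}+X_t$, so that $Z_t\preceq P_t$. Define

$$Y_t=\eta\,P_{t-1}^{-1/2}\big(\tfrac12S_t-Z_t\big)P_{t-1}^{-1/2}.$$

Condition on $\mathcal H_t$. For each summand $X_{t,l}$ of $X_t$, put $U_l=\eta P_{t-1}^{-1/2}X_{t,l}P_{t-1}^{-1/2}$. Then

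$$Y_t=J_tY_{t-1}J_t^T+\sum_l\big(\tfrac12\mathbb EU_l-U_l\big),\qquad J_t=\sqrt{1-\theta}\,P_{t-1}^{-1/2}P_{t-2}^{1/2},$$

where the first term is zero for $t=1$.

Condition (13) says that $\mathbb EU_l^2\preceq\mathbb EU_l$. Since $U_l\succeq0$,

$$\mathbb Ee^{-U_l}\preceq I-\mathbb EU_l+\tfrac12\mathbb EU_l^2\preceq I-\tfrac12\mathbb EU_l\preceq\exp\big(-\tfrac12\mathbb EU_l\big).$$

Operator monotonicity of the logarithm gives $\log\mathbb Ee^{-U_l}\preceq-\frac12\mathbb EU_l$. This also holds for deterministic summands. By (24) and monotonicity of the trace exponential,

$$\mathbb E[\operatorname{tr}e^{Y_t}\mid\mathcal H_t]\le\operatorname{tr}\exp(J_tY_{t-1}J_t^T).$$

We have $\|J_t\|\le1$ because $P_{t-1}\succeq(1-\theta)P_{t-2}$. By the Courant–Fischer formula, the $j$th largest eigenvalue of $J_tY_{t-1}J_t^T$ is at most $\max\{\lambda_j(Y_{t-1}),0\}$. The right side above is therefore at most $\operatorname{tr}e^{Y_{t-1}}+p$, and it equals $p$ when $t=1$. By induction, $\mathbb E\operatorname{tr}e^{Y_t}\le pt$.

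By Markov's inequality and a union bound, with probability at least $1-pN^2e^{-\eta/2}$ we have $Y_t\preceq\frac\eta2I$ for all $t\le N$. In that case $\frac12S_t-Z_t\preceq\frac12P_{t-1}\preceq P_t$, and so $S_t\preceq4P_t$. ∎

## Appendix B: Proof of Theorem 2

*Flooding.* Let $\mathcal S$ be a set of $a$ nodes, with $0<a<n$, and let $u=\mathbf 1_{\mathcal S}-\frac an\mathbf 1$. Since $W$ is doubly stochastic, the number of nodes outside $\mathcal S$ that hear from $\mathcal S$ in a round is at least

$$\sum_{i\notin\mathcal S,\ j\in\mathcal S}W_{ij}=u^T(I-W)u\ge\frac{a(n-a)}{n\chi}.$$

If these nodes join $\mathcal S$, the ratio $a/(n-a)$ grows by a factor of at least $1+1/\chi\ge2^{1/\chi}$. This ratio starts at no less than $1/(n-1)$, and it is at most $n-1$ until $\mathcal S$ contains every node. Hence any $F$ such rounds, consecutive or not, inform all nodes. This justifies the agreement on $g_t$ and on the lists of labels.

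*Averaging.* The initial vectors satisfy $\|\nabla f_i(y_t)\|\le2LR$. Suppose each message is rounded with error at most $\delta$. Convex combinations do not amplify these errors. After $m$ gossip rounds, every rounded estimate is therefore within

$$2LR\sqrt n\,e^{-m/\chi}+(m+1)\delta$$

of $\nabla f(y_t)$. Taking $m=O(\chi\Lambda)$ and $\delta=\epsilon/(800R(m+1))$ meets the hypothesis of Theorem 1 with words of $O(\Lambda)$ bits.

*Coding.* We follow Haeupler's projection argument [25]. Let $q\ge16n^2$, consider a batch of $k$ packets, and fix a nonzero $c\in\mathbb F_q^k$. Say that a node knows $c$ if it holds a packet whose header has nonzero inner product with $c$. Initially some node knows $c$.

A node that knows $c$ sends a header orthogonal to $c$ with probability $1/q$. Call a round bad if this happens at some such node. Given the past, a round is bad with probability at most $n/q\le q^{-1/2}/4$. After $F$ rounds that are not bad, every node knows $c$. With $T=2(F+k+1)$, the probability that this fails within $T$ rounds is at most

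$$2^T\big(q^{-1/2}/4\big)^{T-F}\le q^{-(k+1)}.$$

A node that knows every nonzero $c$ holds headers that span $\mathbb F_q^k$, so it can decode. By a union bound over $c$, the batch fails with probability at most $1/q$.

*Word length.* Consider the run in which every delivery succeeds. The actual run coincides with it unless a number overflows its word, two labels collide, or a batch fails. The event of probability at least $0.97$ in the proof of Theorem 1 is contained in $\mathcal E_N$. On this event, the numbers of samples and batches and all counts $k_{i,t}$ are $e^{O(\Lambda)}$.

By (19), each $r^\circ$ drawn on $\mathcal E_{t-1}$ has conditional covariance at most $LI$. Markov's inequality and a union bound show that, outside an event of probability $0.01$, all these samples have norm at most $e^{O(\Lambda)}\sqrt L$. Since $pL/\gamma=e^{O(\Lambda)}$, their rounded coordinates fit in $O(\Lambda)$ bits. Labels and field elements of $O(\Lambda)$ bits likewise make the probabilities of a collision and of a failed batch at most $0.01$ each. The total failure probability is below $0.1$.

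*Number of rounds.* Iteration $t$ uses $O(\chi\Lambda)$ rounds for the gradient. It also uses $\lfloor K_t/p\rfloor+1$ batches, which take $(\lfloor K_t/p\rfloor+1)(3F+2)+2K_t$ rounds. With $K=\sum_tK_t=O(p\Lambda^2)$, the total is

$$O\big(N\chi\Lambda+FK/p+K\big)=O\big(p\Lambda^2+\chi\nu^{1/3}\Lambda^3\big).\qquad∎$$
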